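\documentclass[onecolumn,nofootinbib,pre]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sK}{\sigma_{\rm KPZ}}
\newcommand{\sF}{\sigma_{\rm fr}}
\newcommand{\vep}{\varepsilon}
\newcommand{\stm}[2]{\par\medskip\noindent\textbf{#1.} {\itshape #2}\par\smallskip}
\newcommand{\prf}{\noindent\textit{Proof.} }
\newcommand{\eop}{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{Noisy Fisher--KPP fronts follow the KPZ equation of the ambient dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The reaction transport equation $\partial_t\rho=\frac12\Delta\rho+w\rho(1-\rho)$
is studied in $\RR^d$ for steep planar or localized initial data. The rate $w$
is Gaussian, white in time in the Stratonovich sense, and smooth and stationary
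in space. The dimension and the strength of the noise are arbitrary, and the mean
of $w$ may be positive or zero. We prove that the front is ballistic, and that
its arrival time is given by the value near the wall of a Kardar--Parisi--Zhang
(KPZ) surface over a $d$-dimensional half-space, driven by the same noise. At
time $T$ the mean error is at most $T^{o(1)}$ times the power $3/4$ of the KPZ
width. We also prove that the widths of the front and of the KPZ surface over
$\RR^d$, defined as running maxima of standard deviations, agree up to a factor
$T^{o(1)}$. This establishes for this equation, at the level of exponents, the
shift of dimension conjectured for fluctuating pulled fronts.
\end{abstract}

\maketitle

\textit{Introduction.-}
A random field of zero mean can speed up transport. In a comb model of a spiny
dendrite with fluctuating synapses, Iomin \cite{Iomin} was led to the
Fisher--Kolmogorov--Petrovskii--Piskunov (FKPP) equation with a random rate,
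\begin{equation}\label{fkpp}
\partial_t\rho=\tfrac12\Delta\rho+w\,\rho(1-\rho),\qquad w=r+\partial_tW ,
\end{equation}
in one dimension and with $r=0$. A Hamilton--Jacobi approximation gave him
Richardson's law $t^3$ for the squared displacement of the front. The same
equation describes fluctuating selection in a spatial population \cite{BEK}.
Here we ask how its front moves and fluctuates in $\RR^d$, for any $d\ge1$.

Without noise, the front is pulled by its leading edge and lags logarithmically
behind uniform motion \cite{Bramson,vS}. A noisy interface in $\RR^d$ is usually
described by the KPZ equation \cite{KPZ} in the $d-1$ coordinates along the
interface. Following a one-dimensional study \cite{REvS}, Tripathy, Rocco,
Casademunt and van Saarloos \cite{TRCvS} conjectured that pulled fronts with
multiplicative noise are an exception. They argued that the whole region ahead
of the front contributes, so that the relevant KPZ equation has $d$ space
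coordinates; see also \cite{vS,Panja}. Their argument is a Cole--Hopf
transformation of the linearized equation, and it leaves two questions. The
first is the effect of saturation, which acts along a random moving boundary. The
second is whether the fluctuations at such a boundary have the bulk exponent.
The rigorous results known to us concern other questions: spreading speeds in
random flows \cite{NX}, static media on the line \cite{CD}, demographic noise
\cite{MMQ}, and pushed fronts \cite{EFHP}. We answer both questions for
Eq.~\eqref{fkpp}, without any exact solvability.

The field $W$ is centered Gaussian, with
\[
\E\,W(t,x)W(s,y)=\min(t,s)\,Q(x-y),\qquad Q(x)=\int\cos(k\cdot x)\,S(dk).
\]
The spectral measure $S$ is finite, has finite moments of all orders, and is not
concentrated at $k=0$. No isotropy or decay of correlations is required.
Products with the noise are understood in the Stratonovich sense, in agreement
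with the path integral of Ref.~\cite{Iomin}. Let $H$ solve the KPZ equation in
$\RR^d$,
\begin{equation}\label{kpz}
\partial_tH=\tfrac12\Delta H+\tfrac12|\nabla H|^2+\partial_tW,\qquad H(0,\cdot)=0 .
\end{equation}
Its growth velocity $\gamma=\lim_{t\to\infty}\E H(t,0)/t$ is positive, as shown
below. We assume $r>-\gamma$, which includes $r=0$, and put
\[
\lambda=\sqrt{2(r+\gamma)} .
\]
The initial condition is deterministic and satisfies, for some $c>0$,
\begin{equation}\label{data}
c\,\one_{[-1,0]\times\Omega}\le\rho_0\le(1-c)\one_{(-\infty,0]\times\Omega}.
\end{equation}
Here $\Omega=\RR^{d-1}$ (planar case) or $\Omega=[0,1]^{d-1}$ (localized case).
We fix a level $\rho_*\in(0,1)$ and describe the front by its arrival times
\[
\cT(x)=\inf\{t:\rho(t,x)\ge\rho_*\}.
\]
The widths to be compared are
\[
\sF(T)=1+\sup_{1\le t\le T}\sqrt{{\rm Var}\,\cT(\lambda te_1)},\qquad
\sK(T)=1+\sup_{1\le t\le T}\sqrt{{\rm Var}\,H(t,0)} .
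\]
The Gaussian Poincar\'e inequality gives $\sK(T)\le1+\sqrt{Q(0)T}$.

The noise in the moving frame, $W'(dt,y)=W(dt,y+\lambda te_1)$, has the same law
as $W$. Let $Z^+$ solve $\partial_tZ^+=\frac12\Delta Z^++Z^+\partial_tW'$ in the
half-space $y_1>0$, with zero boundary values and initial condition
$\one_{[1,2]\times\Omega}$. Then $H^+=\log Z^+$ solves the KPZ equation in the
half-space.

\stm{Theorem 1}{For every $\vep>0$ and all $T\ge1$,
\begin{equation}\label{th1}
\E\,\Big|\lambda^2\big(T-\cT(\lambda Te_1)\big)-\big(H^+(T,e_1)-\gamma T\big)\Big|
\le C_\vep T^\vep\,\sK(T)^{3/4}.
\end{equation}
In the planar case the same bound holds when any $x_\perp\perp e_1$ is added to
both space arguments.}

\stm{Theorem 2}{For every $\vep>0$, $p\ge1$ and all $T\ge1$,
\begin{equation}\label{th2}
C_\vep^{-1}T^{-\vep}\le\frac{\sF(T)}{\sK(T)}\le C_\vep T^\vep,\qquad
\big(\E|\cT(\lambda Te_1)-T|^p\big)^{1/p}\le C_{\vep,p}T^\vep\sK(T).
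\end{equation}
In particular, ${\rm Var}\,\cT(\lambda Te_1)$ and ${\rm Var}\,H(T,0)$ have the
same exponent $\limsup_{T\to\infty}\log(1+{\rm Var})/\log T$.}

If the KPZ width follows a power law, the correlation length along the front
is the one given by the KPZ scaling relation.

\stm{Corollary}{Take planar data, $d\ge2$ and $Q$ of compact support. Suppose that
$\sK(T)=T^{\chi+o(1)}$ with $\chi>0$, and consider the arrival times at
$\lambda Te_1$ and $\lambda Te_1+x_\perp$. If $|x_\perp|\le T^\zeta$ with
$\zeta<(1+\chi)/2$, they differ in $L^1$ by $O(T^{\chi-c})$ for some $c>0$. If
$|x_\perp|\ge T^\zeta$ with $\zeta>(1+\chi)/2$, they are within $O(T^{\chi-c})$ in
$L^1$ of two independent variables.}

The replacement of saturation by an absorbing wall is classical for
deterministic fronts \cite{Bramson,HNRR}. Here it rests on an inequality that
holds for every realization of the noise (Lemma~6). For the linear equation we
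use fractional moments \cite{CV} in the spirit of Alexander \cite{Alex}, record
scales as in Basu, Sidoravicius and Sly \cite{BSS}, shifts of the disorder as in
\cite{DEP}, and Ehrhard's inequality \cite{Ehrhard} as in Paouris and Valettas
\cite{PV}.

Constants $C,c>0$ may depend on $d,S,r,\rho_*$ and the constant in \eqref{data}.
We use the norm
\[
\|Y\|=\inf\{a>0:\E e^{|Y|/a}\le2\}.
\]
An average of variables of norm at most $a$, against an independent probability
measure, has norm at most $a$. An event holds \emph{with overwhelming
probability} (w.o.p.) if it fails with probability $O(T^{-p})$ for every $p$,
uniformly in the parameters involved. Polynomially many such events may be
intersected. We write $p_t$ and $P_t$ for the kernel and the semigroup of
$\frac12\Delta$.

\medskip
\textit{Stochastic heat equation.-}
The equation $\partial_tZ=\frac12\Delta Z+Z\partial_tW$ has the propagator
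$e^{\gamma(t-s)}p_{t-s}(y-x)R(s,x;t,y)$, where by the Feynman--Kac formula
\begin{equation}\label{FK}
R(s,x;t,y)=e^{-\gamma(t-s)}\,\mathbf E\,e^{\mathcal H},\qquad
\mathcal H=\int_s^tW(du,B_u).
\end{equation}
Here $\mathbf E$ averages over Brownian bridges $B$ from $(s,x)$ to $(t,y)$. The
deviation of $B$ from its chord is denoted by $\hat B$. For any deterministic
continuous path $\varphi$, the noise $W(du,\cdot+\varphi_u)$ has the law of $W$.
Hence the law of the field $R(s,\cdot\,;t,\cdot)$ is invariant under separate
translations of its two arguments. In particular, $\log R(s,x;t,y)$ has the law
of $F_{t-s}$, where $F_t=\log R(0,0;t,0)$.

By Jensen's inequality and independence in time, $\E H(t,0)$ is superadditive,
so $\gamma=\sup_t\E H(t,0)/t\le Q(0)/2$. Since $Q$ is not constant, the energy
$\mathcal H$ depends on the path, and the strict form of Jensen's inequality gives
$\E H(1,0)>0$. Thus $\gamma>0$. Jensen's inequality also gives
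\begin{equation}\label{mean}
-\gamma t\le\E F_t\le\E H(t,0)-\gamma t\le0 .
\end{equation}
The variable $F_t$ is a convex function of the noise, with Lipschitz constant
$\sqrt{Q(0)t}$ in the Cameron--Martin norm. Hence
$\E e^{\theta(F_t-\E F_t)}\le e^{\theta^2Q(0)t/2}$ for all real $\theta$. We
introduce the scales of height and of length
\[
A(t)=\max\Big\{\log(e+t),\ \sup_{s\le t}\|F_s\|\Big\},\qquad b(t)=\sqrt{tA(t)} .
\]
The function $A$ is continuous, nondecreasing and at most $C(1+t)$. All
estimates are first obtained in terms of $A$. Its equivalence with $\sK$ is
proved at the end.

Let $M(t,\ell)$ be the maximum of $\log R(0,x;t,y)$ over $x,y\in I=[0,\ell]^d$.

\stm{Lemma 1}{Let $1\le u\le t$ and $1\le\ell\le Ct$. Then $M(t,\ell)\le F'+D$,
where $F'$ has the law of $F_{t+2u}$ and $\|D\|\le C(A(u)+\ell^2/u+\log t)$.}

\prf Let $\partial$ be a derivative in one coordinate of $x$ or $y$. By Jensen's
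inequality,
$e^{\pm\partial\log R}\le\mathbf Ee^{\mathcal H\pm\partial\mathcal H}\,
\mathbf Ee^{-\mathcal H}$, and the right side has mean at most $e^{Ct}$. Therefore
\begin{equation}\label{grad}
\big(\E|\nabla\log R(0,x;t,y)|^p\big)^{1/p}\le C_pt .
\end{equation}
Let $N$ be the norm of $\nabla\log R$ in $L^{4d}(I\times I)$, so that
$\E N\le Ct^2$. By Morrey's inequality, $\log R\ge M-1$ on a subcube of side
$c(1+N)^{-2}$. Hence
\[
M\le\log\int_{I\times I}R+C\log(2+N).
\]
On the other hand, the semigroup property gives
\[
R(-u,0;t+u,0)\ge c\,u^{-d}e^{-C\ell^2/u}\int_{I\times I}
R(-u,0;0,x)R(0,x;t,y)R(t,y;t+u,0)\,dx\,dy .
\]
Take logarithms and apply Jensen's inequality for the probability measure
proportional to $R(0,x;t,y)\,dx\,dy$. This measure is independent of the outer
factors, so their averaged logarithms have norm at most $A(u)$.\eop

\stm{Lemma 2}{For $t\ge1$ and integers $n\ge1$,
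\begin{gather}
A(t)\le C\sqrt{t\log(e+t)},\qquad
\E\exp\big(c|F_{nt}|/A(3t)\big)\le e^{Cn},\label{ms}\\
A(3t)+\|M(t,1)\|+\|H(t,0)-\gamma t\|\le CA(t).\label{dbl}
\end{gather}}

\prf Tile $\RR^d$ by cubes $I_j$ of side $\ell$. For $0<\theta\le1$ put
\[
\Gamma=\E e^{\theta M(t,\ell)}\sum_je^{-\theta\,{\rm dist}(I_0,I_j)^2/2t}.
\]
Classify the paths of duration $nt$ by the cubes visited at the multiples of
$t$. A step from $I_i$ to $I_j$ has probability at most
$e^{-{\rm dist}(I_i,I_j)^2/2t}$. Using $(\sum z_i)^\theta\le\sum z_i^\theta$ and
independence in time, we obtain
\begin{equation}\label{frac}
\E e^{\theta(H(nt,0)-\gamma nt)}\le\Gamma^n,\qquad
\E e^{\theta F_{nt}}\le n^{d/2}\Gamma^n .
\end{equation}
The first bound, Jensen's inequality and the definition of $\gamma$ force
$\Gamma\ge1$. Thus
\begin{equation}\label{crit}
1\le\Gamma\le C\big(1+\ell^{-1}\sqrt{t/\theta}\big)^d\,\E e^{\theta M(t,\ell)} .
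\end{equation}

First take $u=\ell=1$ and $\theta=\sqrt{t^{-1}\log t}$, with $t$ large. Lemma~1,
the Cauchy--Schwarz inequality and Gaussian concentration turn \eqref{crit} into
$1\le t^Ce^{\theta\E F_{t+2}}$. So $|\E F_{t+2}|\le C\sqrt{t\log t}$, which with
concentration proves the first bound in \eqref{ms}.

Next take $u=t$, $\ell=b(3t)$ and $\theta=c/A(3t)$. Lemma~1 gives $\Gamma\le C$,
so \eqref{frac} controls the upper tail of $F_{nt}$. For the lower tail, Jensen's
inequality bounds $F_{nt}$ from below by a sum of $n$ independent variables of
norm at most $A(t)$. This proves the second bound in \eqref{ms}. Its case $n=9$
gives $A(3t)\le CA(t)$. The bound on $M(t,1)$ now follows from Lemma~1. The bound
on $H$ follows from \eqref{frac} with $n=1$ and from
$H(t,0)-\gamma t\ge\int p_t(x)\log R(0,x;t,0)\,dx$.\eop

We shall need a uniform version of these bounds. With overwhelming probability,
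for all $0\le s<t\le2T$ and all $x,y$,
\begin{equation}\label{unif}
\log R(s,x;t,y)\le CA(t-s)\big[\log^2T+\log(2+|x|+|y|)\big].
\end{equation}
For integer times this follows from \eqref{dbl} and a union bound over pairs of
unit cubes. For $t-s\le2$, write the bridges in \eqref{FK} as rescalings of one
standard bridge. This shows that $R$ is H\"older continuous in $(s,x,t,y)$ in
every $L^p$, with a fixed exponent and a constant polynomial in $|x-y|$.
Kolmogorov's criterion bounds the moments of its local suprema, and the union
bound applies again. The semigroup property combines the two cases. We put
\[
a_t=A(t)\log^4T .
\]
By \eqref{unif}, $R(s,x;t,y)\le e^{a_{t-s}}$ for $|x|,|y|\le T^2$. More distant
points contribute at most $e^{-T}$ to the Gaussian integrals below, and we do not
mention them again.

\stm{Lemma 3}{Let $\cZ$ be the random measure on paths over $[0,t]$ obtained by
integrating the weighted bridges in \eqref{FK} against a deterministic measure on
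the endpoints. Suppose that its mass satisfies $\|\log_+|\cZ|\|\le a$, with
$a\ge1$. Let $J$ be a time interval and $N\ge C$. With probability at least
$1-e^{-cN^2}$, the paths for which $\hat B$ oscillates on $J$ by more than
$N\sqrt{|J|a}$ have weight at most $e^{-cN^2a}$.}

\prf Let $\varphi$ be piecewise linear and vanish at $0$ and $t$. By the
Cameron--Martin formula and the invariance of the noise, the integral of
$\exp(\int\dot\varphi\cdot dB-\frac12\int|\dot\varphi|^2)$ against $\cZ$ has the
law of $|\cZ|$. Take one coordinate of $\dot\varphi$ equal to
$\pm(z/|J'|)(\one_{J'}-|J'|/t)$, for an interval $J'$. It follows that the weight
of the paths for which that coordinate of $\pm\hat B$ increases by $z$ over $J'$
is at most $e^{-z^2/2|J'|}$ times a copy of $|\cZ|$.

Apply this to the $2^j$ dyadic subintervals of $J$ of level $j$, with
$z=cN\sqrt{|J|a}\,2^{-j/4}$. Each copy is at most $e^{z^2/4|J'|}$, except with
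probability $2\exp(-cN^22^{j/2})$. If none of these increments exceeds its
threshold, the oscillation is at most $N\sqrt{|J|a}$. Summing the weights and the
probabilities proves the lemma.\eop

Ehrhard's inequality \cite{Ehrhard} implies that an integrable convex function
of a Gaussian vector has the law of $q(\mathcal N)$, where $\mathcal N$ is standard
normal and $q$ is nondecreasing and \emph{convex}. This extends to Gaussian fields
by conditioning on finitely many coordinates and passing to the limit.

Let $R_N$ be the contribution to $R(0,x;t,y)$ of the paths with
$\max|\hat B|\le Nb(t)$. For a unit vector $\nu$, let $R^\nu$ be the contribution
of the paths with $\nu\cdot\hat B>-1$ at all times. Their laws do not depend on
$x$ and $y$.

\stm{Lemma 4}{For $t\ge1$ and $N\ge C$, uniformly in $\nu$,
\begin{gather}
\|\log R_N\|\le CA(t),\qquad \E\log(R/R_N)\le1+Ce^{-cN^2}A(t),\label{tube}\\
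\|\log R^\nu\|\le C\sum_{0\le j\le\log_2t}A(2^{-j}t).\label{wall}
\end{gather}}

\prf By Lemma~3 and the lower tail of $F_t$, we have $\log R_N\ge\log R-1$ with
probability $1-Ce^{-cN^2}$. Also $R_N\le R$, and $\log R_N$ is convex in the
noise. Its function $q$ therefore satisfies $q(0)\ge-CA(t)$ and $q(1)\le CA(t)$.
Convexity gives $q(-z)\ge-C(1+z)A(t)$ for $z\ge0$. This proves the first bound in
\eqref{tube}. The second follows by the Cauchy--Schwarz inequality.

In \eqref{wall} only the lower tail needs proof, and we may take $x=y=0$. For
$t\le4$, apply Jensen's inequality to the bridge conditioned on the constraint.
It bounds $\log R^\nu$ from below by a Gaussian variable with bounded mean and
variance. For $t>4$, fix $N$ and let $t_j=2^{-j}t$ for $1\le j\le m$, where
$t_m\in[1,2)$. At the times $t_j$ and $t-t_j$, force the path into the unit ball
around $(Nb(t_j)+1)\nu$. Between consecutive such times, keep it in the tube that
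defines $R_N$. These tubes respect the constraint, and the heat kernels of level
$j$ are at least $e^{-CA(t_j)}$. Treat the two end pieces as in the case $t\le4$.
Jensen's inequality over the balls, \eqref{tube} and the triangle inequality give
\eqref{wall}.\eop

\textit{Fluctuations at a wall.-}
So far, $A(t)$ could be dominated by the mean of $F_t$ or by rare events. We
now exclude both possibilities at sufficiently many times, and show that
fluctuations of this size persist at the wall. For $0<\alpha<1$, call $t$ an
\emph{$\alpha$-record} if $A(s)\le(s/t)^\alpha A(t)$ for all $1\le s\le t$. At a
large record, $A(t)\ge t^\alpha$ and $A(t)=\|F_t\|$.

\stm{Lemma 5}{There is $c_\alpha>0$ such that, for all sufficiently large
$\alpha$-records $t$,
\[
\PP\big(H^+(3t,e_1)-3\gamma t\ge A(t)\big)\ge c_\alpha .
\]}

\prf It suffices to find, in any sequence of records tending to infinity, a
subsequence along which this probability stays bounded away from zero. Apply
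\eqref{ms} at the time $t/n$. For $3\le n\le t$ it gives
\[
\E\exp\big(c(n/3)^\alpha|F_t|/A(t)\big)\le e^{Cn}.
\]
So $F_t/A(t)$ converges along a subsequence, with all exponential moments, to a
variable $\mathcal F$. We have $\E e^{|\mathcal F|}=2$, and $\E\mathcal F\le0$ by
\eqref{mean}.

Suppose that $\mathcal F$ is constant. Then $\mathcal F=-\log2$. For small
$\eta>0$, apply Lemma~1 to the duration $t-2u$, with $u=\eta t$ and
$\ell^2=\eta^{1+\alpha}tA(t)$. Then $F'$ has the law of $F_t$, and
$\|D\|\le C_0\eta^\alpha A(t)$ for large $t$. Take $\theta=k/A(t)$ with
$k=1/(2C_0\eta^\alpha)$. By the Cauchy--Schwarz inequality, the limit of
\eqref{crit} gives $1\le C\eta^{-d}2^{-k}$. This is false for small $\eta$, so
$\mathcal F$ is not constant.

Let $I$ be a cube of side $t^{-2}$ at the point $(Nb(t)+2)e_1$. Let $\bar F$ be
the average of $\log R_N(t,x;2t,y)$ over $x,y\in I$, computed with the noise $W'$.
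By \eqref{grad} and \eqref{tube}, $\bar F$ is within $C+Ce^{-cN^2}A(t)$ in $L^1$
of a copy of $F_t$. For a large fixed $N$ there are therefore $z_1<z_2$ and $p>0$
such that, far along the subsequence,
\[
\PP\big(\bar F\le z_1A(t)\big)\ge p,\qquad\PP\big(\bar F\ge z_2A(t)\big)\ge p .
\]
The variable $\bar F$ is convex in the noise. Its function $q$ thus exceeds
$z_2A(t)$ and has slope at least $cA(t)$ beyond a fixed point. Consequently
$\PP(\bar F\ge kA(t))\ge c(k)>0$ for \emph{every} fixed $k$.

In $Z^+(3t,e_1)$ keep only the paths that start in $[1,2]\times[0,1]^{d-1}$, visit
$I$ at the times $t$ and $2t$, and stay in the tube between these times. Jensen's
inequality gives
\[
H^+(3t,e_1)-3\gamma t\ge\bar F-CN^2A(t)+D',
\]
where $D'$ is a sum of two averages of $\log R^{e_1}$, over the first and the last
time intervals. It is independent of $\bar F$. By \eqref{wall} and the record
property, $\|D'\|\le C_\alpha A(t)$. Choosing $k$ large completes the proof.\eop

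\textit{Reaction front propagation.-}
In It\^o form, Eq.~\eqref{fkpp} has the additional drift
$\frac12Q(0)\rho(1-\rho)(1-2\rho)$, and its coefficients are smooth on $[0,1]$. We
use the following standard facts (see, e.g., \cite{Krylov}). There is a unique
solution with values in $[0,1]$. It is Markov, and it is smooth in space for
$t>0$. It stays below any supersolution $\bar\rho$ that is initially above it. The
last fact follows from It\^o's formula for
$\int(\rho-\bar\rho)_+^2e^{-C\sqrt{1+|x|^2}}dx$ and Gronwall's inequality.

The first step turns saturation into absorption.

\stm{Lemma 6}{Let $L\in\RR$ and $\kappa(t,x)=1/(1+e^{\lambda(x_1-\lambda t+L)})$.
Let $U$ solve the linear equation
\begin{equation}\label{soft}
\partial_tU=\tfrac12\Delta U+\big(w-\tfrac12\lambda^2\kappa\big)U
+\tfrac14\lambda^2\kappa^2 ,
\end{equation}
with $U_0\ge\rho_0/(1-\rho_0)$ bounded together with its derivatives. Then
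$\rho/(1-\rho)\le U/(1-\kappa)$ for all $t$ and $x$.}

\prf For $v=\rho/(1-\rho)$, the Stratonovich chain rule turns
Eq.~\eqref{fkpp} into
\begin{equation}\label{odds}
\partial_tv=\tfrac12\Delta v-\frac{|\nabla v|^2}{1+v}+wv .
\end{equation}
Put $g=-\log(1-\kappa)$ and $\bar v=e^gU$. Completing the square gives
\[
-\frac{|\nabla\bar v|^2}{1+\bar v}\le-\nabla g\cdot\nabla\bar v
+\tfrac14|\nabla g|^2(1+\bar v).
\]
When $\frac12\Delta\bar v$ is added, the terms containing $\nabla U$ cancel:
\[
\tfrac12\Delta\bar v-\frac{|\nabla\bar v|^2}{1+\bar v}
\le e^g\Big[\tfrac12\Delta U+\big(\tfrac12\Delta g-\tfrac14|\nabla g|^2\big)U
+\tfrac14e^{-g}|\nabla g|^2\Big].
\]
Here $g\ge0$, $|\nabla g|=\lambda\kappa$, $\Delta g\le\lambda^2\kappa$ and
$\partial_tg=\lambda^2\kappa$. Hence $\bar v$ is a supersolution of \eqref{odds},
and $\bar v/(1+\bar v)$ is a supersolution of \eqref{fkpp}.\eop

For lower bounds we compare $\rho$ with the solution $u$ of the linearized
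equation $\partial_tu=\frac12\Delta u+wu$, whose propagator is
$e^{\lambda^2(t-s)/2}p_{t-s}R$. For the moment, let both start from an arbitrary
deterministic $\rho_0$ with values in $[0,1]$. Let $t$ be bounded, and let $\phi$
be a positive measure with $0<\langle P_t\rho_0,\phi\rangle<\infty$.

The process $N_s=\langle P_{t-s}\rho_s,\phi\rangle$ has drift at most $CN_s$ in
absolute value, and its quadratic variation grows at a rate at most $Q(0)N_s^2$.
The same holds for $u$. So for every real $p$,
\begin{equation}\label{loc}
\E\langle\rho_t,\phi\rangle^p+\E\langle u_t,\phi\rangle^p
\le C_p\langle P_t\rho_0,\phi\rangle^p .
\end{equation}
The difference $u-\rho$ solves the linear It\^o equation with sources
$O(\rho^2)$ in the drift and in the noise. Put $m=\int\rho_0$. By \eqref{loc},
these sources have $L^2$ norm at most
\[
C(P_s\rho_0)^2\le Cs^{-1/4}m^{1/(2d)}P_s\rho_0 .
\]
The mild formulation then shows that
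$f(t)=\sup_x\E|u_t(x)-\rho_t(x)|^2/P_t\rho_0(x)^2$ satisfies
$f(t)\le C\int_0^t(f(s)+s^{-1/2}m^{1/d})\,ds$. Gronwall's inequality and
\eqref{loc} with $p=-2$ yield
\begin{equation}\label{lin}
\E\,\bigg|\frac{\langle\rho_t,\phi\rangle}{\langle u_t,\phi\rangle}-1\bigg|
\le Cm^{1/(2d)} .
\end{equation}
The constants in \eqref{loc} and \eqref{lin} do not depend on $\rho_0$ or $\phi$.

\stm{Lemma 7}{Let $0\le t_0<\dots<t_n\le2T$ have gaps in $[\frac12,1]$. Fix sets
$D_j\subset\RR^d$ and a finite positive measure $\phi$. Let $u$ start at time
$t_0$ from a function between $0$ and $\rho_{t_0}$ that depends only on the earlier
noise. Let it follow the linearized equation and be multiplied by $\one_{D_j}$ at
each time $t_j$. Then the following implication holds w.o.p.: if
$\int u_{t_j}\le e^{-\log^2T}$ for all $j$, then
$\langle\rho_{t_n},\phi\rangle\ge\frac12\langle u_{t_n},\phi\rangle$.}

\prf Define $\tilde\rho$ like $u$, but with the nonlinear equation. By
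comparison, $\tilde\rho\le\rho$. Consider one of the following observables: the
total mass at some time $t_k$, or the pairing with $\phi$ at time $t_n$. Let $M_j$
be its value when the nonlinear equation is used before $t_j$ and the linear one
afterwards. Condition on the noise outside $[t_j,t_{j+1}]$ and apply \eqref{lin}.
Unless both $M_j$ and $M_{j+1}$ vanish, this gives
\[
\PP\Big(|M_{j+1}/M_j-1|>T^{-2},\ {\textstyle\int}\tilde\rho_{t_j}\le2e^{-\log^2T}\Big)
\le CT^2e^{-\log^2T/(2d)}.
\]
So w.o.p.\ none of these events occurs, for any $j$ and any of the observables.
Multiplying at most $4T$ ratios, we obtain
$\int\tilde\rho_{t_k}\le2\int u_{t_k}$ by induction on $k$. The product for the
last observable then gives the claim.\eop

Let $\square=[0,1]^d$ and $\mu_t(x)=\log\int_{x+\square}\rho_t\le0$.

\stm{Lemma 8}{Let $0\le s\le t-1$, $t\le2T$, $|x|\le CT$ and $x'=x+V(t-s)$, with
$0<|V|\le2\lambda$. For every probability measure $\phi$ on $x'+\square$, w.o.p.,
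\[
\log\langle\rho_t,\phi\rangle\ge
\min\big\{0,\ \mu_s(x)+\tfrac12(\lambda^2-|V|^2)(t-s)\big\}-3a_{t-s}.
\]}

\prf Call the second entry of the minimum $m$, and write $a=a_{t-s}$ and
$\nu=V/|V|$. Apply Lemma~7 to the initial function
$e^{-m_+-2a}\rho_s\one_{x+\square}$ and the half-spaces
\[
D_j=\{y:\nu\cdot(y-x-V(t_j-s))>-1-\sqrt d\}.
\]
For every duration $t'$ and vector $z$,
\begin{equation}\label{tilt}
e^{\lambda^2t'/2}p_{t'}(Vt'+z)=e^{(\lambda^2-|V|^2)t'/2}\,e^{-V\cdot z}p_{t'}(z).
\end{equation}
In $D_j$ the factor $e^{-V\cdot z}$ is bounded. The function
$\mu_s(x)+\frac12(\lambda^2-|V|^2)t'$ is linear in $t'$, so it is at most $m_+$ on
$[0,t-s]$. By \eqref{unif}, all the masses are at most $Ce^{-a}+e^{-T}$, and
Lemma~7 applies. The paths counted in $R^\nu$ survive all the truncations. Hence
\eqref{tilt}, \eqref{wall} and Jensen's inequality give
$\log\langle u_t,\phi\rangle\ge m-m_+-\frac52a$ w.o.p.\eop

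The next lemma takes a small density up to the level $\rho_*$. It uses the
Lyapunov function method of stochastic persistence \cite{Benaim}.

\stm{Lemma 9}{There is $\theta>0$ such that, conditionally on the noise before
time $s$, the probability of $\cT(x)>s+z$ is at most $Ce^{\theta|\mu_s(x)|-cz}$.}

\prf By the Markov property take $s=0$ and an arbitrary initial profile, and
omit the argument $x$. Start the linearized equation from the restriction of the
profile to $x+\square$. By Jensen's inequality, the logarithm of its mass in that
cube increases during a time $t_0$ by at least $\lambda^2t_0/2-CA(t_0)$ on average.
Using \eqref{ms}, fix $t_0\ge2$ for which this exceeds $2$. By \eqref{lin} and
\eqref{loc}, there is $m_0$ such that the corresponding nonlinear increment has
mean at least $1$ whenever $\mu_0\le-m_0$. By \eqref{loc}, this increment always
has bounded exponential moments. So for small $\theta$, by comparison,
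\begin{equation}\label{lyap}
\E e^{-\theta\mu_{t_0}}\le(1-c)e^{-\theta\mu_0}\ \text{ if }\mu_0\le-m_0,\qquad
\E e^{-\theta\mu_{t_0}}\le C\ \text{ otherwise}.
\end{equation}

We claim that $\PP(\cT(x)\le2)\ge c$ if $\mu_0>-m_0$. By \eqref{loc},
$\rho(1,x)\ge c$ with probability at least $3/4$. During $[1,1+\eta]$, add
$kQ(\cdot-x)/\eta$ to $w$. This shift has finite Cameron--Martin norm. The profile
$\rho_1$ is mean square continuous in space, uniformly over initial profiles. The
mild formulation and Gronwall's inequality therefore show that diffusion and the
remaining terms are negligible in this interval as $\eta\to0$, again uniformly. In
the limit, the odds $\rho/(1-\rho)$ at $x$ are multiplied by $e^{kQ(0)}$. Fix $k$
large and then $\eta$ small. The level $\rho_*$ is reached with probability at
least $1/2$ under the shifted law, and hence with probability at least $c$ under
the original one.

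Put $\Psi=C_1+e^{-\theta\mu}$ with $C_1$ large. The claim and \eqref{lyap} give
$\E[\Psi_{t_0};\cT(x)>t_0]\le(1-c)\Psi_0$ in both cases. Iteration proves the
lemma.\eop

Together with \eqref{loc} at time $1$, Lemma~9 bounds every $L^p$ norm of
$\cT(x)$ by $C_p(1+|x|^2)$. The logarithms of partition functions used below also
have polynomially bounded moments, by Jensen's inequality. Exceptions to
overwhelming events can therefore be neglected in all expectations.

\medskip
\textit{The front as a KPZ boundary value.-}
We now enclose the front and $H^+$ between the same two random variables. For
large $T$, put
\[
L=A(T)\log^6T,\qquad \xi=\sqrt{\tau L},\qquad\delta=a_\tau+L\sqrt{L/\tau},
\]
where $\tau$ is any number in $[L^{3/2},T/4]$. This interval is nonempty by
\eqref{ms}. Both $a_T$ and $\delta$ are $o(L)$, and $L\ll\xi\ll\tau$.

We work in the frame $y=x-\lambda te_1$ and multiply densities by
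$e^{\lambda y_1}$. We call the result the \emph{tilted} density. By \eqref{tilt},
the tilted linear propagator is $K=pR$, with $R$ computed from $W'$. Let $K^\beta$
be the contribution to $K$ of the paths that stay in $y_1>\beta$. Write
$|z|_*=|z_1|$ in the planar case and $|z|_*=|z|$ in the localized case. For
$|\beta|\le3L$ define
\begin{equation}\label{core}
G(\beta)=\log\iint e^{-|z|_*^2/2\tau}\,K^\beta(\tau,z;T-\tau,z')\,
e^{-|z'|^2/2\tau}\,dz\,dz' .
\end{equation}
This is a nonincreasing function of $\beta$. By \eqref{unif}, \eqref{wall} and
Jensen's inequality, $|G(\beta)|\le Ca_T$ w.o.p.

The \emph{main region} is the set where $|z|_*\le\xi$, $|z|\le T$ and
$|z'|\le\xi$. By \eqref{unif}, its complement contributes at most $e^{-L/4}$ to
the integral w.o.p., which is negligible. This remains true if the centers of the
two Gaussian factors, or their variances, are changed by $O(L)$. Within the main
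region, such a change alters the exponents by $O(L\xi/\tau)=O(\delta)$.

After a translation of the noise, $G(-3L)$ has the law of $G(L)$ with both
Gaussian factors centered at $4Le_1$. Therefore
\begin{equation}\label{gap}
\E\,|G(-3L)-G(L)|=\E G(-3L)-\E G(L)\le C\delta .
\end{equation}

\stm{Lemma 10}{With overwhelming probability, both $H^+(T,e_1)-\gamma T$ and
$Y=\lambda^2(T-\cT(\lambda Te_1))$ lie between $G(L)-C\delta$ and
$G(-3L)+C\delta$.}

\prf \emph{The half-space surface.} Split the paths at the times $\tau$ and
$T-\tau$. For the upper bound, remove the wall from the two end pieces and apply
\eqref{unif}. This gives $G(0)+C\delta$. For the lower bound, keep the middle
pieces that stay in $y_1>L$ and have their endpoints in the main region. Apply
Jensen's inequality with the normalized integrand of $G(L)$, which is independent
of the end pieces. For each $z$, average the starting point over the nearest unit
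cube of $[1,2]\times\Omega$. By \eqref{wall}, the result is at least
$G(L)-C\delta$ w.o.p.

\emph{Upper bound for $Y$.} Apply Lemma~6 with the tilted initial condition
$C\exp(-\lambda\sqrt{1+|y|_*^2})$, which is admissible by \eqref{data}. Let
$\tilde U$ be the tilted solution. The tilted source in \eqref{soft} is at most
$Ce^{-\lambda L}$. By \eqref{unif}, it contributes at most $e^{-\lambda L/2}$ at
the points considered below.

At time $t$, the point $\lambda Te_1$ has the coordinate $y=\lambda(T-t)e_1$. For
$t\le T+L/\lambda$ we have $\kappa\le\frac12$ there, so
\begin{equation}\label{up}
\rho(t,\lambda Te_1)\le2e^{-\lambda^2(T-t)}\tilde U(t,y).
\end{equation}
The bound $\tilde U\le e^{Ca_T}$ from \eqref{unif} excludes an arrival before
$T-L/\lambda$. For $|t-T|\le L/\lambda$, discard the absorption before time $\tau$
and after time $T-\tau$, and apply \eqref{unif} to these two pieces. For all such
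$t$ simultaneously, we get $\tilde U(t,y)\le e^{C\delta}\Xi+e^{-cL}$. Here $\Xi$ is
the integral in \eqref{core} over the main region, with the wall replaced by the
absorption rate $\lambda^2\kappa/2$.

Cover $[\tau,T-\tau]$ by at most $T$ subintervals of length $L$. Suppose that a
path reaches $y_1\le-3L$ during one of them. If it stays in $y_1\le-L$ throughout
that subinterval, absorption reduces its weight by a factor $e^{-\lambda^2L/4}$.
Otherwise $\hat B$ oscillates there by at least $L$, since the $e_1$ component of
the velocity of the chord is $o(1)$. Lemma~3 applies with $a=CA(T)\log T$, by
\eqref{dbl} and a union bound over unit cubes, and with $N^2=L/(2a)$. It shows that
such paths have weight at most $e^{-cL}$ w.o.p. Thus
$\Xi\le e^{G(-3L)}+e^{-cL}$, and \eqref{up} gives $Y\le G(-3L)+C\delta$. If the
arrival occurs after $T+L/\lambda$, this inequality is automatic.

\emph{Lower bound for $Y$.} Let $z$ satisfy $z_1>L$, $|z|_*\le\xi$ and $|z|\le T$.
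Apply Lemma~8 from the nearest unit cube of $[-1,0]\times\Omega$. For each such
$z$, w.o.p., the tilted density at $(\tau,z)$ is at least
$\exp(-|z|_*^2/2\tau-C\delta)$. The normalized integrand of $G(L)$ is independent
of the noise before time $\tau$. By Fubini's theorem and Markov's inequality, it
gives mass at least $1/2$ to the points $z$ where this bound holds, w.o.p.

On this set of $z$, take the minimum of the tilted density and
$e^{-|z|_*^2/2\tau}$, and take zero elsewhere. Use this as the tilted initial
function in Lemma~7, on the interval $[\tau,T-\tau]$ and with $D_j=\{y_1>L\}$. By
\eqref{unif}, the untilted masses are at most $e^{-\lambda L+Ca_T}$, so the lemma
applies. We use it for all unit lattice cubes that meet $|z'|\le\xi$. It follows
that w.o.p.\ one of them, $z'+\square$, has at time $T-\tau$ a tilted mass of at
least
\[
\exp\big(G(L)+|z'|^2/2\tau-C\delta\big).
\]

Apply Lemma~8 from each of these cubes to the point $\lambda Te_1$ at each time
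$T-j$, where $j$ is an integer with $|j|\le L$. For these rays,
\[
\tfrac12(\lambda^2-|V|^2)(\tau-j)=\lambda z'_1-\lambda^2j-|z'|^2/2\tau+O(\delta).
\]
So w.o.p., for all such $j$,
\[
\mu_{T-j}(\lambda Te_1)\ge\min\{0,\ G(L)-\lambda^2j\}-C\delta .
\]
By Lemma~9, w.o.p.\ and again for all $j$,
\[
\cT(\lambda Te_1)\le T-j+C|\mu_{T-j}(\lambda Te_1)|+\log^2T .
\]
Taking $j=\lfloor G(L)/\lambda^2\rfloor$ gives $Y\ge G(L)-C\delta$.\eop

\noindent\textit{Proof of Theorems 1 and 2.} Choose $\tau=L^{3/2}$. By
\eqref{ms}, $\delta\le CL^{3/4}\log^5T$. Lemma~10 and \eqref{gap} give, for large
$T$,
\begin{equation}\label{main}
\E\big|Y-H^+(T,e_1)+\gamma T\big|\le CA(T)^{3/4}\log^{10}T,\qquad
(\E|Y|^p)^{1/p}\le C_pA(T)\log^6T .
\end{equation}
In particular $\sF(T)\le CA(T)\log^6T$. Also $\sK(T)\le CA(T)$ by \eqref{dbl}.
Both theorems follow if we show that, for every $\alpha\in(0,1)$,
\begin{equation}\label{conv}
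A(T)\le C_\alpha T^\alpha\min\{\sK(T),\sF(T)\}.
\end{equation}
Let $t$ maximize $A(s)/s^\alpha$ on $[1,T/3]$. Then $t$ is an $\alpha$-record, and
$A(T)\le CT^\alpha A(t)$ by \eqref{dbl}. If $t$ is below a constant depending on
$\alpha$, this already gives \eqref{conv}.

Otherwise Lemma~5 applies. Let $H'$ be the solution of \eqref{kpz} with the noise
$W'$. Then $H^+\le H'$, and $H'$ has the law of $H$. By \eqref{mean}, both
$H^+(3t,e_1)$ and $H'(3t,e_1)$ have mean at most $3\gamma t$. By Lemma~5, both
exceed $3\gamma t+A(t)$ with probability at least $c_\alpha$. Hence both have mean
absolute deviation at least $c_\alpha A(t)$. Since $A(t)\ge t^\alpha$, the error
in the first bound of \eqref{main} at time $3t$ is $o(A(t))$. So
$\lambda^2\cT(3\lambda te_1)$ has mean absolute deviation at least
$c_\alpha A(t)/2$. This proves \eqref{conv}. The statement about $x_\perp$ follows
from translation invariance.\eop

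\noindent\textit{Proof of the Corollary.} We have $A(T)=T^{\chi+o(1)}$ and
$\chi\le1/2$. By Theorem~1, it suffices to consider $H^+(T,e_1)$ and
$H^+(T,e_1+x_\perp)$.

If $\zeta<(1+\chi)/2$, take $\tau=T^{1-\eta}$ with $\eta$ small, so that
$|x_\perp|\ll\xi$. By Lemma~10 and \eqref{gap}, the two variables are within
$C\delta$ in $L^1$ of two versions of $\gamma T+G(L)$. These differ only by the
shift $x_\perp$ in the last Gaussian factor. Their difference is at most
$C(1+T^\zeta\xi/\tau)$ w.o.p. For small $\eta$, both this quantity and $\delta$ are
$O(T^{\chi-c})$.

If $\zeta>(1+\chi)/2$, we may assume $\zeta<1$. Restrict each of the two partition
functions to the paths that stay within transverse distance $T^\zeta/3$ of their
endpoint. Use \eqref{unif} for starting points farther than $T^\zeta/6$, and
Lemma~3 for the others. The discarded weight, multiplied by $e^{-\gamma T}$, is at
most $\exp(-cT^{2\zeta-1})$ w.o.p. This is negligible because $2\zeta-1>\chi$. The
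restricted partition functions are independent for large $T$, since $Q$ has compact
support.\eop

\textit{Discussion.-}
For the equation of Ref.~\cite{Iomin}, where $r=0$, noise alone does drive a
front. With the diffusivity $h$ restored, its velocity is $2\sqrt{h\gamma}$, where
$\gamma$ is the growth rate of the linear equation with that diffusivity. For
stationary smooth noise the squared displacement thus grows like $t^2$ rather than
$t^3$. The Hamilton--Jacobi approximation treats $w$ as slowly varying, whereas its
correlation length tends to zero under the hyperbolic scaling.

Theorem~2 transfers power-law bounds on the KPZ width to the front. For example,
if $Q\ge0$ and $Q(x)\asymp|x|^{-\vartheta}$ at infinity, Lacoin \cite{Lacoin}
proved ${\rm Var}\,H(t,0)\ge t^{1-3\min(\vartheta,d)/4-o(1)}$. Hence
\[
\sF(T)\ge T^{1/2-3\min(\vartheta,d)/8-o(1)} .
\]
This is a positive power if $d=1$ or $\vartheta<4/3$, and the error in Theorem~1 is
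then smaller than the width by a power of $T$. In the other direction, let
$d\ge3$, and let the noise be a small multiple of white noise smoothed in space by
a nonnegative compactly supported mollifier. Then ${\rm Var}\,H(t,0)$ stays bounded
\cite{DGRZ}, so $\sF(T)=T^{o(1)}$. A two-dimensional pulled front in
three-dimensional space therefore has no power-law roughening at weak noise. A
two-dimensional KPZ surface, in contrast, is expected to roughen at any noise
strength.

Our results do not determine the KPZ exponent, and they do not show that it
exists as a limit. When $\sK(T)=T^{o(1)}$, they say only that the fluctuations of
the front are subpolynomial too. The It\^o interpretation of Eq.~\eqref{fkpp} is
not covered, because its additional drift destroys the inequality of Lemma~6.
Removing the running maxima from Theorem~2 and treating the subdiffusive regime of
the comb remain for future work.

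\end{document}
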